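\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\eps}{\varepsilon}

\title{Reading Back a Sequentially Compressed KV Cache:\\
The Price of Parallel Decompression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magarshak~\cite{magarshak} observed that a transformer's key-value cache has no
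more entropy than the tokens that produced it. Known decoders at that floor
need $n$ successive forward passes to restore a cache of $n$ tokens, whereas
uncompressed tokens need one. We ask how many bits it costs to read the cache
back $s$ times faster.

We prove that the price per token scales as $\log s/\log n$. For every Lipschitz
softmax transformer, with any content-dependent attention pattern, an explicit
code restores the exact cache in $O(n/s)$ passes and exceeds the entropy by
$O\bigl(\frac{\log s}{\log n}\log(|V|\log n)\bigr)$ bits per token. Here $V$ is
the vocabulary, and the constant depends on the model's depth, head count and
Lipschitz constant. No retraining or auxiliary model is needed. For a fixed
transformer, any positive overhead per token buys a speed-up polynomial in $n$.

The law is tight for decoders that query the model as a black box, including
those that speculate or carry a draft model. For one layer with $H$ heads, and
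with vocabulary and resources polynomial in $n$, the optimal worst-case overhead
is $\Theta\bigl(\log|V|\cdot\min\{1,H\log s/\log n\}\bigr)$ bits per token once
$H$ and $s$ exceed a constant. With $O(\log n)$ heads, a cache of entropy 4 bits
per token can require $0.99\log|V|$ bits per token at a constant speed-up.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A server that suspends a session must store something from which the KV cache
can be rebuilt. It can store the cache itself, at up to millions of bits per
token. It can store the tokens, at $\log|V|\approx17$ bits each, and rebuild the
cache with one parallel prefill pass. Or it can aim for the sequential entropy
floor of~\cite{magarshak}, about 4 bits per token, by coding each position
against the model's own prediction.

\paragraph{What the entropy floor leaves open.}
The prediction for position $i$ comes from the last layer at position $i-1$,
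which cannot be evaluated until position $i-1$ has been decoded. The predictive
delta coder of~\cite{magarshak} therefore takes $n$ dependent passes to read
back, and so does arithmetic coding of the tokens. Restoring the session takes
as many steps as generating it.

Is this dependence an artifact of those two coders, or is it forced by the rate?
More precisely, \emph{how far above the entropy must a code be if it is to be
read back in $n/s$ passes?} Yan et al.~\cite{yan} recently bounded the cost for
one family of text coders, which predict several future tokens separately from
a common prefix. We know of no earlier answer for general codes.

\paragraph{This paper.}
We determine the trade-off up to constant factors.

\begin{enumerate}[leftmargin=2em]
\item \textbf{The parallel read-back bound} (Theorem~\ref{thm:upper}): every
Lipschitz transformer admits a speed-up of order $s$ at an overhead governed by
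$\log s/\log n$. At fixed depth the constant is polynomial in the Lipschitz
bound. No exponential of the attention logits appears.

\item \textbf{A converse for all black-box decoders} (Theorem~\ref{thm:lower}):
for a transformer with a random readout, the overhead is bounded below in terms
of the number of positions that must be deleted to make its attention graph
shallow. The encoder is unrestricted, and the decoder may hold precomputed
information about the model.

\item \textbf{The tight law} (Theorem~\ref{thm:tight}): for one-layer models the
two bounds match simultaneously in the speed-up, the context length and the
number of heads.

\item \textbf{Total loss at low perplexity} (Corollary~\ref{cor:total}):
logarithmically many heads suffice for a constant speed-up to cancel almost the
whole gain of entropy coding.
\end{enumerate}

\paragraph{Why a ratio of logarithms appears.}
Decoding $s$ adjacent chunks side by side hides them from one another. This
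removes attention at one scale of distance and leaves shorter and longer scales
available. There are $\log n/\log s$ scales, and each head has only one unit of
attention to spread over them. The encoder has seen the text, so it can choose
the cheapest scale. The hardest models spread their attention evenly over all
scales.

\paragraph{Organization.}
Section~\ref{sec:background} fixes the model. Section~\ref{sec:upper} constructs
the code. Section~\ref{sec:graphs} supplies hard attention patterns, and
Section~\ref{sec:lower} converts them into a bound on code length.
Section~\ref{sec:compose} combines the two sides. Sections~\ref{sec:practical}
to~\ref{sec:discussion} cover implementation, earlier work and limitations.

\section{Background}
\label{sec:background}

We write $\log$ for the binary logarithm, $\TV$ for total variation distance,
$\unif$ for the uniform distribution on $V$, and $[N]=\{1,\dots,N\}$. We assume
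$|V|\ge2$.

\subsection{Regular Transformers}

A text is a sequence $t_1,\dots,t_n\in V$, preceded by a fixed start symbol
$t_0$. States and values lie in normed spaces. The initial state $z_i^0$ is any
function of $(i,t_i)$. For each layer $\ell\le L$ and head $a\le H$, position $i$
attends to a fixed nonempty set $J_i^{\ell a}\subseteq\{0,\dots,i\}$, with
weights that sum to one:
\begin{align*}
w_{ij}^{\ell a}&\propto
 \exp\sigma_{ij}^{\ell a}(z_i^{\ell-1},z_j^{\ell-1})\qquad(j\in J_i^{\ell a}),\\
o_i^{\ell a}&=\textstyle\sum_j w_{ij}^{\ell a}\,v^{\ell a}(z_j^{\ell-1}),\\
z_i^\ell&=\Phi^\ell(z_i^{\ell-1},o_i^{\ell1},\dots,o_i^{\ell H}).
\end{align*}
Token $t_{i+1}$ is drawn from $p_i=\Psi(z_i^L)$. We call $\Psi$ the
\emph{readout} and the rest of the model the \emph{backbone}. The law of the text
is $P$, and its entropy is $\Ent(P)$.

\begin{definition}[Regular transformer]
For $\gamma\ge1$, the model is \emph{$\gamma$-regular} if each value map $v$ is
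1-Lipschitz with range of diameter at most 1, each score $\sigma$ and update
$\Phi$ is $\gamma$-Lipschitz in each argument, and $\Psi$ is $\gamma$-Lipschitz
with respect to $\TV$.
\end{definition}

A standard dense pre-normalization transformer is $\gamma$-regular for some
$\gamma$ independent of $n$. Its normalization maps, with their usual positive
stabilizing constant, are bounded and Lipschitz, and the scale of the values can
be absorbed into $\Phi$. Rotary embeddings, arbitrary position biases and sliding
windows are all allowed.

\subsection{Read-Back Schemes}

The tokens determine the cache through one prefill pass. Conversely, the first
layer of the cache determines the tokens for generic weights~\cite{magarshak},
and it does so in all of our hard examples. We therefore take the decoder's task
to be recovering the text.

\begin{definition}[Read-back scheme]
Fix $n$ and a backbone. An \emph{$(R,W,S)$-scheme} has three parts.
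\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item An arbitrary map from readouts to $S$-bit \emph{advice} strings.
\item An encoder, which sees the whole model and maps each text of positive
probability to a binary codeword.
\item A deterministic decoder, which receives the advice and the codeword,
queries $\Psi$ in at most $R$ parallel rounds and at most $W$ times in all, and
outputs the text.
\end{enumerate}
Its \emph{redundancy} is the expected codeword length under $P$ minus $\Ent(P)$.
\end{definition}

The advice can hold a draft model or extra prediction heads. The queries may be
made at arbitrary states, so they cover trees of speculated continuations.
Backbone evaluations and all other computation are free. This generosity
strengthens the lower bound. Our upper bound does not use it: each round will be
one batched forward pass, backbone included.

\section{The Parallel Read-Back Bound}
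\label{sec:upper}

\subsection{Setup and Notation}

Fix an integer $2\le s\le n$ and put $M=\lfloor\log_s n\rfloor$. For a
\emph{scale} $m\in\{0,\dots,M-1\}$, divide positions $0,\dots,n-1$ into
consecutive \emph{chunks} of length $s^m$, and the chunks into consecutive
\emph{groups} of $s$. The last chunk and group may be short. A position $j<i$ is
\emph{hidden from $i$} if it lies in the same group as $i$ but in a different
chunk.

Equivalently, $m$ is the most significant base-$s$ digit in which $i$ and $j$
differ. This is the classification used in Valiant's depth-reduction
lemma~\cite{egs,valiant}. Each pair is hidden at no more than one scale. Thus, if
$\mu_i^{\ell a}(m)$ is the total weight $w_{ij}^{\ell a}$ of the positions hidden
from $i$, then for every text
\begin{equation}
\sum_{m=0}^{M-1}\mu_i^{\ell a}(m)\le1.
\label{eq:mass}
\end{equation}

The decoder treats the groups in order and advances the chunks of a group in
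lockstep. Position $i$ is evaluated in round
\[
\lfloor i/s^{m+1}\rfloor\,s^m+(i\bmod s^m).
\]
Every $j<i$ that is not hidden from $i$ is evaluated in an earlier round. Each
round contains at most $s$ positions, and the number of rounds is at most
$\lceil n/s^{m+1}\rceil s^m\le2n/s$.

\subsection{The Masking Lemma}

Small hidden mass does not by itself give a good bound. Hiding a position
corrupts keys in later layers, and a corrupted key can attract attention that the
true key never received. A direct estimate of this effect is exponential in the
range of the scores. We avoid it by having the encoder mark the entries that
cannot be trusted.

Using the \emph{true} attention weights, define error certificates at scale $m$
by $\eps_i^0=0$ and
\begin{equation}
\eps_i^\ell=\gamma\eps_i^{\ell-1}
+\gamma\sum_{a=1}^H\Bigl(\mu_i^{\ell a}+2\gamma\eps_i^{\ell-1}
+8\gamma\sum_jw_{ij}^{\ell a}\eps_j^{\ell-1}\Bigr).
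\label{eq:cert}
\end{equation}
Call $(i,\ell)$ \emph{reliable} if $\eps_i^\ell\le1/(2\gamma)$. Certificates are
nondecreasing in $\ell$. Reliability is therefore described by one \emph{flag}
per position, which names its first unreliable layer or says that there is none.

\begin{definition}[Masked pass]
Set $\tilde z_i^0=z_i^0$. For each reliable $(i,\ell)$ with $\ell\ge1$, compute
$\tilde z_i^\ell$ from the states $\tilde z^{\ell-1}$ by the usual formulas, but
restrict each softmax to the positions $j$ that are not hidden from $i$ and have
$(j,\ell-1)$ reliable.
\end{definition}

\begin{lemma}[Masking]
\label{lem:mask}
Let $K=\gamma^2H(12\gamma^2H)^{L-1}$. For every text:
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item the masked pass is well defined, and
$\|\tilde z_i^\ell-z_i^\ell\|\le\eps_i^\ell$ for all reliable $(i,\ell)$;
\item $\sum_{m}\gamma\,\eps_i^L(m)\le K$ for every position $i$.
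\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (a).} We use induction on $\ell$. Fix a reliable $(i,\ell)$ and a
head. Abbreviate $w_j=w_{ij}^{\ell a}$, $\mu=\mu_i^{\ell a}$,
$\eps_j=\eps_j^{\ell-1}$ and $\bar\eps=\sum_jw_j\eps_j$.

By Markov's inequality and~\eqref{eq:cert}, the excluded positions have total
weight at most
\[
\mu+2\gamma\bar\eps\le\eps_i^\ell\le\tfrac12.
\]
So some position is retained. Let $w'$ be $w$ conditioned on the retained
positions. Then $w'\le2w$ and $\TV(w,w')\le\mu+2\gamma\bar\eps$.

The masked weights are $\tilde w_j\propto w'_je^{d_j}$. By induction and
reliability, the score errors satisfy $|d_j|\le\gamma(\eps_i+\eps_j)\le1$.
Normalizing a nonnegative vector at most doubles its $\ell_1$ distance from a
probability vector. Hence
\[
\TV(\tilde w,w')\le\sum_jw'_j|e^{d_j}-1|\le2\sum_jw'_j|d_j|
\le2\gamma\eps_i+4\gamma\bar\eps.
\]
Write $v_j$ and $\tilde v_j$ for the true and masked values. Since values have
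diameter at most 1,
\begin{align*}
\|\tilde o-o\|
&\le\Bigl\|\sum_j(\tilde w_j-w'_j)\tilde v_j\Bigr\|
+\sum_jw'_j\|\tilde v_j-v_j\|
+\Bigl\|\sum_j(w'_j-w_j)v_j\Bigr\|\\
&\le(2\gamma\eps_i+4\gamma\bar\eps)+2\bar\eps+(\mu+2\gamma\bar\eps)
\;\le\;\mu+2\gamma\eps_i+8\gamma\bar\eps.
\end{align*}
The Lipschitz bound on $\Phi^\ell$ now gives the right side of~\eqref{eq:cert}.

\textbf{Part (b).} Put $x_\ell=\max_i\sum_m\eps_i^\ell(m)$, so that $x_0=0$. The
true weights do not depend on $m$. Summing~\eqref{eq:cert} over $m$ and
using~\eqref{eq:mass} gives $x_\ell\le\gamma H+11\gamma^2H\,x_{\ell-1}$. By
induction, $x_\ell\le\gamma H(12\gamma^2H)^{\ell-1}$ for $\ell\ge1$.
\end{proof}

\subsection{The Main Bound}

\begin{theorem}[Parallel read-back bound]
\label{thm:upper}
For every $\gamma$-regular transformer and every integer $2\le s\le n$, there is
a prefix code whose decoder uses no advice and at most $2n/s$ batched forward
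passes, evaluating each position once. Its redundancy is at most
\[
\frac{10Kn}{M}\log(3LM|V|)
\;\le\;20Kn\,\frac{\log s}{\log n}\,\log(3L|V|\log n).
\]
One further pass restores the exact KV cache.
\end{theorem}

\begin{proof}
\textbf{Step 1: The code at scale $m$.}
Let $\tilde p_i=\Psi(\tilde z_i^L)$ if $(i,L)$ is reliable, and
$\tilde p_i=\unif$ otherwise. Put $q_i=(1-1/M)\tilde p_i+\unif/M$. Write $m$ in
$\lceil\log M\rceil$ bits. Then arithmetic-code the following, in order:
\begin{enumerate}[leftmargin=2em]
\item the $n$ flags, giving probability $M/(M+1)$ to ``none'' and $1/(L(M+1))$ to
each layer;
\item the first token of every chunk after the first, using $\unif$;
\item each remaining token $t_{i+1}$, using $q_i$, in the order in which the
positions $i$ are evaluated (from left to right within a round).
\end{enumerate}
When position $i$ is due, the decoder knows $t_i$, all flags, and the masked
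states of all earlier positions not hidden from $i$. It can therefore compute
$q_i$. Arithmetic coding uses at most two bits more than the sum of the negative
log-probabilities~\cite{cover}.

\textbf{Step 2: The cost of one position.}
In both the reliable and the unreliable case,
$\TV(p_i,\tilde p_i)\le2\gamma\eps_i^L$. For numbers $p>q>0$ we have
$p\ln(p/q)\le(p-q)(1+\ln(p/q))$. Since $q_i\ge1/(M|V|)$ everywhere, summing over
the tokens with $p_i>q_i$ gives
\[
\KL(p_i\|q_i)\le\TV(p_i,q_i)\log(eM|V|)\le(2\gamma\eps_i^L+1/M)\,\Lambda,
\qquad\Lambda:=\log(3LM|V|).
\]
The certificates and masked states at position $i$ are functions of $t_{\le i}$,
and so is $q_i$. The expected excess cost of a token coded with $q_i$ is therefore
exactly $\E\,\KL(p_i\|q_i)$.

The flag at $i$ costs at most $(\log e)/M$ if it is ``none''. Otherwise it costs
at most $\log(2LM)$, and $2\gamma\eps_i^L>1$. In either case it costs at most
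$(2\gamma\eps_i^L+1/M)\Lambda$.

\textbf{Step 3: Averaging over scales.}
At most $n/s^m$ tokens are coded in item 2. The redundancy at scale $m$ is thus at
most
\[
\log M+3+\frac{n\Lambda}{s^m}
+2\Lambda\sum_{i=0}^{n-1}\E\bigl[2\gamma\eps_i^L(m)+1/M\bigr].
\]
By Lemma~\ref{lem:mask}(b) and $\sum_ms^{-m}\le2$, the average over $m$ is at most
$\log M+3+(4K+4)n\Lambda/M$. This is at most $10Kn\Lambda/M$, because $K\ge1$,
$n\ge M$ and $\log M+3\le2\Lambda$. The encoder sends the shortest of the $M$
codewords, which is no longer than their average. The second form of the bound
follows from $\log n/(2\log s)\le M\le\log n$.
\end{proof}

\begin{corollary}[Polynomial speed-up at any positive overhead]
Fix $\gamma,L,H,V$ and $\xi>0$. There is $\delta>0$ such that, for all large $n$,
every such transformer has a code of expected length at most $\Ent(P)+\xi n$ that
can be read back in $2n^{1-\delta}$ passes.
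\end{corollary}

\begin{proof}
Take $s=\lceil n^\delta\rceil$. For large $n$ we have $M\ge1/\delta-2$, and
$M^{-1}\log(3LM|V|)\to0$ as $M\to\infty$.
\end{proof}

\begin{remark}[Texts not sampled from the model]
Suppose that each log-probability $\log\Psi(z)(t)$ is $\Gamma$-Lipschitz in $z$,
as for a standard softmax readout. Code with $\tilde p_i$ in place of $q_i$. A
reliable position then loses at most $\Gamma\eps_i^L$ bits, and an unreliable one
at most $\log|V|$. The same averaging shows that \emph{every} text receives at
most $-\log P(t_1,\dots,t_n)+O(K(\Gamma+\Lambda)n/M)$ bits.
\end{remark}

\section{Attention Patterns That Resist Scheduling}
\label{sec:graphs}

Our graphs have vertex set $[N]$, and edges run from a \emph{parent} to a larger
\emph{child}. For $U\subseteq[N]$, let $\depth(U)$ be the largest number of
vertices on a directed path inside $U$. Define
\[
\del_G(R)=\min\{N-|U|:\depth(U)\le R\}.
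\]
Graphs for which this is large are called depth-robust. We use a multi-parent
form of the DRSample distribution of Alwen, Blocki and Harsha~\cite{abh}. We need
estimates that are uniform in the indegree and valid for sparse sets $U$, so we
prove them here.

\subsection{The Inversion Lemma}

\begin{lemma}[An integral identity]
\label{lem:identity}
For real numbers $y_1<\dots<y_d$, put
\[
F_-(x)=\sum_{y_j<x}\frac1{x-y_j},\qquad F_+(x)=\sum_{y_j>x}\frac1{y_j-x}.
\]
Then $\int_{y_1}^{y_d}\min(F_-,F_+)\,dx=d\ln d$.
\end{lemma}

\begin{proof}
Let $p(x)=\prod_j(x-y_j)$. On $(y_i,y_{i+1})$, the function $p'/p=F_--F_+$
decreases from $+\infty$ to $-\infty$. Call its zero $c_i$. The minimum is $F_+$
to the left of $c_i$ and $F_-$ to the right, so this gap contributes
\[
\sum_{j>i}\ln(y_j-y_i)+\sum_{j\le i}\ln(y_{i+1}-y_j)-\ln|p(c_i)|.
\]
The total is $\ln\prod_{i<j}(y_j-y_i)^2-\ln\prod_i|p(c_i)|$. Since
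$p'(x)=d\prod_i(x-c_i)$,
\[
\prod_i|p(c_i)|=\prod_j\frac{|p'(y_j)|}{d}=d^{-d}\prod_{i<j}(y_j-y_i)^2.\qedhere
\]
\end{proof}

Given a labeling $g:U\to[R]$, an \emph{inversion} is a pair $i<j$ in $U$ with
$g(i)\ge g(j)$. Its \emph{weight} is $1/(j-i)$.

\begin{lemma}[Inversions]
\label{lem:inv}
Let $U\subseteq[N]$ have size $u=\alpha N>0$. For every $g:U\to[R]$, the total
weight $X$ of the inversions satisfies
\[
X\ge\frac{\alpha u}{32}\ln\frac{u}{2R}.
\]
\end{lemma}

\begin{proof}
We may assume $u\ge2R$. Put $\beta=\alpha/4$.

\textbf{Step 1: Dense points.}
Call $y\in U$ \emph{dense} if $|U\cap I|\ge\beta|I|$ for every integer interval
$I\subseteq[N]$ that has $y$ as an endpoint. Scanning greedily from the left, we
can cover the points that fail as left endpoints by disjoint intervals in which
$U$ has density below $\beta$. There are thus at most $\beta N$ of them. The same
holds for right endpoints, so at least $u/2$ points are dense.

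\textbf{Step 2: One label.}
Let $Y$ be the set of dense points with a given label, and form $F_\pm$ from $Y$.
For $x\in U$, let $\omega(x)$ be the weight of the inversions between $x$ and
points of $Y$. If $g(x)$ is at most the label, then $x$ forms an inversion with
every point of $Y$ to its left. If $g(x)$ is at least the label, the same holds
on the right. Hence $\omega(x)\ge\min(F_-(x),F_+(x))$, and
$\omega(y)=F_-(y)+F_+(y)$ for $y\in Y$.

Let $y<y'$ be consecutive in $Y$, with midpoint $z$. For $x\in[y,z)$ we have
$F_+(y)\le F_+(x)\le2F_+(y)$. Define $\theta(y)=F_+(y)$, and
$\theta(x)=\min(F_-(x),F_+(y))$ on $(y,z)$. This function is nonincreasing, so
each nonempty superlevel set is an interval beginning at $y$. Because $y$ is
dense, such an interval contains at least $\beta$ times its length in points of
$U$. Integrating over the levels gives
\[
F_+(y)+\sum_{x\in U\cap(y,z)}\omega(x)
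\ge\sum_{x\in U\cap[y,z)}\theta(x)
\ge\beta\int_y^z\theta
\ge\frac\beta2\int_y^z\min(F_-,F_+).
\]
The mirror inequality holds on $(z,y']$, with $F_-(y')$ as its first term. Summing
over the gaps and applying Lemma~\ref{lem:identity}, we obtain
$\sum_{x\in U}\omega(x)\ge\frac\beta2|Y|\ln|Y|$.

\textbf{Step 3: All labels.}
Summing over labels counts each inversion at most twice. By Step 1 and the
convexity of $x\ln x$, we get $2X\ge\frac\beta2\cdot\frac u2\ln\frac u{2R}$.
\end{proof}

\subsection{Harmonic Random Graphs}

\begin{definition}[Harmonic graph]
A random graph on $[N]$ is \emph{$\lambda$-harmonic} if the parent sets of its
vertices are independent and, for every $j$ and $T\subseteq[j-1]$,
\[
\Pr[\text{$j$ has no parent in $T$}]
\le\exp\Bigl(-\lambda\sum_{i\in T}\frac1{j-i}\Bigr).
\]
\end{definition}

\begin{lemma}[Long paths in every subset]
\label{lem:paths}
In a $\lambda$-harmonic graph, with probability at least $2/3$, every nonempty set
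$U$ satisfies
\[
\depth(U)\ge\frac{|U|}2\exp\Bigl(-\frac{64\ln(8e/\alpha)}{\alpha\lambda}\Bigr),
\qquad\alpha=|U|/N.
\]
\end{lemma}

\begin{proof}
Fix $U$ of size $u$. Let $g(j)$ be the largest number of vertices on a path in $U$
ending at $j$. Let $X_j$ be the weight of the inversions whose larger vertex is
$j$, and $X=\sum_{j\in U}X_j$.

Condition on the parent sets of all vertices before $j$. This fixes the nested
sets $T_v=\{i\in U:i<j,\ g(i)\ge v\}$. Give $i$ weight $1/(j-i)$. Then $X_j$ is
the weight of $T_{g(j)}$, and $j$ has no parent in that set. If $X_j>x\ge0$, then
$j$ has no parent in the smallest of the sets $T_v$ whose weight exceeds $x$. This
has conditional probability at most $e^{-\lambda x}$. The conditional expectation
of $e^{\lambda X_j/2}$ is therefore at most 2, and $\E\,e^{\lambda X/2}\le2^u$.

By Markov's inequality, $X\ge(2u/\lambda)\ln(8e/\alpha)$ has probability at most
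$(\alpha/(4e))^u$. There are at most $(e/\alpha)^u$ sets of size $u$, and
$\sum_{u\ge1}4^{-u}=1/3$. So with probability at least $2/3$, every $U$ has
$X<(2u/\lambda)\ln(8e/\alpha)$. Now apply Lemma~\ref{lem:inv} with $R=\depth(U)$.
\end{proof}

Put $Z=1+\ln N$. In the random graph $G(N,k)$, each vertex $j\ge2$ has parent
$j-1$ and makes $k-1$ further independent draws. A draw selects $i<j$ with
probability $1/(Z(j-i))$, and otherwise selects nothing. This graph has indegree
at most $k$ and is $\frac{k-1}{Z}$-harmonic.

\begin{proposition}[Deletion cost]
\label{prop:del}
There is an absolute constant $c_0>0$ such that, for all $k\ge2$ and
$1\le R\le N/256$, some realization $G$ of $G(N,k)$ has
\[
\del_G(R)\ge c_0N\min\Bigl\{1,\frac{k\log(N/R)}{\log N}\Bigr\}.
\]
\end{proposition}

\begin{proof}
The path $1\to\dots\to N$ gives $\del_G(R)\ge1$, so we may assume that $N$ is
large. Put $\nu=\ln(N/R)$ and $h=\lceil3000Z/((k-1)\nu)\rceil$. Form
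$N'=\lfloor N/(3h)\rfloor\ge N/(4h)$ consecutive segments of length $3h$. As in
the metagraph method of~\cite{abh,abp}, join segment $I$ to a later segment $J$
when a drawn edge runs from the last third of $I$ to the first third of $J$.

Each of the $h(k-1)$ draws made in the first third of $J$ creates this edge with
probability at least $1/(3Z(J-I))$. The segment graph is thus $\lambda$-harmonic
with $\lambda=h(k-1)/(3Z)\ge1000/\nu$. Choose a realization in which it satisfies
Lemma~\ref{lem:paths}.

Deleting at most $N/(8h)$ vertices leaves at least half of the segments intact.
Since $128\ln(16e)<500$, the intact segments contain a path of more than
$(N'/4)e^{-\nu/2}$ segments. It lifts to a path of undeleted vertices that crosses
the middle third of each of them. The lifted path has more than
$(N/16)e^{-\nu/2}=\sqrt{NR}/16\ge R$ vertices. Hence $\del_G(R)>N/(8h)$, which
gives the claim.
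\end{proof}

\section{From Attention Patterns to Bits}
\label{sec:lower}

\subsection{The Hard Transformer}

Let $G$ have indegree at most $k$. Assume, for some $r\ge1$, that the parents of
each vertex include its $r$ immediate predecessors, as far as they exist. Divide
a text of length $n=Nb$ into $N$ \emph{blocks} of $b$ tokens, indexed by the
vertices of $G$. Identify $V$ with the integers modulo $|V|$. Fix an integer
perplexity $2\le Q<|V|$, and put $\Delta=\log(|V|/Q)$.

The \emph{address} of a token in block $J$ is $(J,y,x)$, where $y$ lists the
contents of the parent blocks of $J$ and $x$ is the part of block $J$ already
written. Given a function $f$ from addresses to $V$, draw each token uniformly
from
\[
f(J,y,x)+\{0,\dots,Q-1\}.
\]
The resulting law $P_f$ is uniform on $Q^n$ texts, which we call \emph{valid}.
Sequential entropy coding saves $\Delta$ bits per token over raw storage.

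\begin{lemma}[Realization]
\label{lem:realize}
If $H\ge(k+1)b$, then every $P_f$ is generated by a 2-regular transformer with one
layer and $H$ heads. The backbone does not depend on $f$. The answer to any
readout query depends on $f$ at no more than one address, which is determined by
the query.
\end{lemma}

\begin{proof}
Use $\ell_\infty$ norms. Let $z_i^0$ consist of binary codes for $i$ and $t_i$.
Each value map extracts the token code and clips its coordinates to $[0,1]$. At
position $i$, assign one head to each position appearing in the address of
$t_{i+1}$, and let it attend only to that position. Spare heads attend to position
0. Let $\Phi$ concatenate its arguments.

The token $t_i$ is either the start symbol or part of the address of $t_{i+1}$.
Each address $A$ therefore corresponds to a single final state $z_A$. These states
are distinct binary vectors, so they lie at mutual distance 1. With $p_A$ the
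desired next-token law, set
\[
\Psi(z)=\unif+\sum_A\bigl(1-2\|z-z_A\|\bigr)_+\,(p_A-\unif).
\]
The terms are nonzero on disjoint open balls. So $\Psi$ is a probability
distribution, is 2-Lipschitz in $\TV$, and involves at most one address at each
point.
\end{proof}

\subsection{The Guessing Lemma}

From now on $f$ is uniformly random. The \emph{table} $(J,y)$ is the collection of
values $f(J,y,\cdot)$. We strengthen the decoder by letting each query name a
table and receive all of it.

A string in $V^b$ \emph{fits} a table if the table gives it positive probability.
A fixed string fits a random table with probability $2^{-b\Delta}$. A text uses
one table for each block, and it is valid exactly when every block fits its table.
Two texts \emph{collide} if they use the same table for some block $J>r$. Put
\[
D=\max\{0,\ \del_G(R+1)-r\}.
\]

\begin{lemma}[Guessing]
\label{lem:guess}
Let $W\ge n$. Suppose an algorithm with no advice makes at most $\kappa W$ queries
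in $R$ rounds and outputs $\kappa$ texts. The probability that all are valid and no
two collide is at most
\[
\bigl((2\kappa W)^2\,2^{-b\Delta}\bigr)^{\kappa D}.
\]
\end{lemma}

\begin{proof}
Add a round $R+1$ that queries every table used by the output texts. There are now
at most $2\kappa W$ queries. Number them in order of rounds.

Say that a pair $(u,u')$ of query numbers \emph{wins} if the following hold:
\begin{enumerate}[leftmargin=2em]
\item query $u$ is the first query to its table $(J,y)$;
\item query $u'$ is made in the same round or earlier, and names a table for a
child of $J$;
\item the contents that $u'$ lists for block $J$ fit the table $(J,y)$.
\end{enumerate}

\textbf{Success forces many wins.}
For one output text, let $\tau(J)\le R+1$ be the first round in which its table
for block $J$ is queried. Call $J$ \emph{guessed} if some child $J'$ has
$\tau(J')\le\tau(J)$. Along a path of unguessed vertices $\tau$ strictly
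increases, so these vertices have depth at most $R+1$. At least $D$ blocks $J>r$
are therefore guessed. If the text is valid, each of them gives a winning pair. If
no two outputs collide, the tables involved are all different. We obtain
$\kappa D$ winning pairs with distinct first coordinates.

\textbf{Wins are unlikely.}
Fix $\kappa D$ pairs with distinct first coordinates, and reveal the answers in
numerical order. All queries of a round are chosen before any of its answers is
seen. So, just before answer $u$ is revealed, the first two conditions and the
string in the third are determined. If those conditions hold, the table is still
uniform, and the pair wins with conditional probability $2^{-b\Delta}$. All the
pairs win with probability at most $2^{-b\Delta\kappa D}$. A union bound over at
most $(2\kappa W)^{2\kappa D}$ choices finishes the proof.
\end{proof}

\subsection{The Converse}

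\begin{theorem}[Read-back lower bound]
\label{thm:lower}
Let $W\ge n$ and $0<\eta<1$. Suppose that
\begin{equation}
\eta\,b\Delta\ge2\log\bigl(2(S+1)W\bigr)
\qquad\text{and}\qquad
Q^{rb}\ge Sn^2\log|V|.
\label{eq:cond}
\end{equation}
Then the redundancy of every $(R,W,S)$-scheme for the backbone of
Lemma~\ref{lem:realize}, averaged over $f$, is at least
\[
(1-\eta)\,b\Delta\,\bigl(\del_G(R+1)-r\bigr)-5.
\]
\end{theorem}

\begin{proof}
Put $\kappa=S+1$ and $B=n\log Q+(1-\eta)b\Delta D$, so that $B\le n\log|V|$. We may
assume that the decoder respects its budgets on all inputs. Fix a real $x\ge0$. For
an advice string $\zeta$, let $A_\zeta$ be the set of valid texts that the decoder
outputs, with advice $\zeta$ and oracle $f$, on codewords of length at most $x$.
Let $Y_\zeta$ be the number of ordered $\kappa$-tuples from $A_\zeta$ in which no
two texts collide, divided by $Q^{n\kappa}$.

\textbf{Step 1: An upper bound on $Y_\zeta$.}
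Fix $\zeta$ and a $\kappa$-tuple of codewords, and run the decoder on all of them
in parallel. Lemma~\ref{lem:guess} applies to this algorithm. There are at most
$2^{(x+1)\kappa}$ tuples, so the first condition in~\eqref{eq:cond} gives
\[
\E_f\,Y_\zeta\le2^{(x+1-B)\kappa}.
\]

\textbf{Step 2: A lower bound on $Y_\zeta$.}
Fix $f$. To collide with a given text at block $J>r$, a sample from $P_f$ must
agree with it on the preceding $rb$ tokens. A collision at any block thus has
probability at most $NQ^{-rb}$. Choosing the members of the tuple one at a time
shows that
\[
Y_\zeta\ge\bigl(P_f(A_\zeta)-\delta\bigr)_+^{\kappa},
\qquad\delta:=SNQ^{-rb}\le\frac1{n\log|V|}.
\]

\textbf{Step 3: Removing the advice.}
Let $\zeta(f)$ be the actual advice. Summing over all $2^S$ strings gives
\[
\E_f\bigl(P_f(A_{\zeta(f)})-\delta\bigr)_+^{\kappa}\le2^S\,2^{(x+1-B)\kappa}.
\]
Let $T$ be the codeword length for a random $f$ and a text drawn from $P_f$. By
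Jensen's inequality and $S<\kappa$,
\[
\Pr[T\le x]\le\E_f\,P_f(A_{\zeta(f)})\le\delta+2^{x+2-B}.
\]
Consequently
\[
\E\,T\ge B-\int_0^B\Pr[T\le x]\,dx
\ge B-\delta B-\int_0^\infty\min(1,2^{2-y})\,dy\ge B-5.
\]
Subtracting $\Ent(P_f)=n\log Q$ proves the theorem.
\end{proof}

\section{Composition and the Full Trade-off}
\label{sec:compose}

\subsection{The Tight Law}

Fix $c\ge1$. The \emph{polynomial regime} is
\[
n^{1/c}\le|V|\le n^c,\qquad n\le W\le n^c,\qquad0\le S\le n^c.
\]
The condition on $V$ reflects current models, whose vocabulary and context length
are both of order $10^5$. Let $\mathrm{Red}(s,H)$ be the optimal worst-case
redundancy of $(\lfloor n/s\rfloor,W,S)$-schemes for 2-regular transformers with
one layer and $H$ heads. That is, take the supremum over backbones of the infimum
over schemes of the supremum over readouts.

\begin{theorem}[The price of parallel read-back]
\label{thm:tight}
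There is $C=C(c)$ such that, in the polynomial regime, for all $H\ge C$ and
$C\le s\le n$,
\[
\mathrm{Red}(s,H)=\Theta\Bigl(n\log|V|\cdot
\min\Bigl\{1,\frac{H\log s}{\log n}\Bigr\}\Bigr).
\]
The implied constants depend only on $c$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Raw storage uses at most $n\log|V|+1$ bits and no queries.
This settles the case $H\log s\ge\log n$. Otherwise $\lceil2s\rceil\le n$, and we
apply Theorem~\ref{thm:upper} with parameter $\lceil2s\rceil$. Here $K=4H$ and
$\log(3|V|\log n)=O(\log|V|)$.

\textbf{Lower bound.} Take $Q=\lceil|V|^{1/2}\rceil$, $\eta=1/2$ and $r=1$. Since
$n\ge C$, we may assume $\Delta\ge\frac13\log|V|$. Both conditions
in~\eqref{eq:cond} then hold for a block length $b$ depending only on $c$. Put
$N=\lfloor n/b\rfloor$, and let the model emit a fixed token at the remaining
positions. Put $k=\lfloor H/b\rfloor-1$ and $R=\lfloor n/s\rfloor$. For $C$ large,
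\[
k\ge\max\Bigl\{2,\frac H{2b}\Bigr\},\qquad
\frac N{R+1}\ge\frac s{4b}\ge\max\{256,\sqrt s\}.
\]
Proposition~\ref{prop:del} supplies a graph with
$\del_G(R+1)=\Omega(N\min\{1,H\log s/\log n\})$. Apply Lemma~\ref{lem:realize} and
Theorem~\ref{thm:lower}. The deletion number is $\Omega(n/\log n)$, so the
additive constants are absorbed.
\end{proof}

\begin{remark}[Dependence on depth]
The constant $K$ must grow exponentially with $L$. For $\gamma\ge2$, the lower
bound also holds for $\gamma$-regular models with one head and $L$ layers, with
$H$ replaced by $\lfloor\gamma^L\rfloor$. In Lemma~\ref{lem:realize}, use one-hot
codes of $(i,t_i)$ as embeddings and values, and let the single head average the at
most $\gamma^L$ positions in the address. Distinct addresses then give states at
distance at least $\gamma^{-L}$. Multiplying the state by $\gamma$ in each layer
restores distance at least 1, and the same readout applies.
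\end{remark}

\subsection{Behavior at Low Perplexity}

The floor quoted in~\cite{magarshak} corresponds to perplexities between 10 and 20.
In that range, almost all of the saving can depend on reading slowly.

\begin{corollary}[Total loss at constant speed-up]
\label{cor:total}
For every $c\ge1$ and $0<\xi<1$ there is $C$ with the following property. In the
polynomial regime, for $n\ge C$, there is a family of 2-regular one-layer
transformers with a common backbone and at most $C\log n$ heads such that:
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item every member has $\Ent(P)\le4n$;
\item every scheme with at most $n/C$ rounds has expected length at least
$(1-\xi)\,n\log|V|$ on some member.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $Q=16$ and $\eta=\xi/4$. The conditions in~\eqref{eq:cond} hold with
$b=b(c,\xi)$ and $r=O(\log n)$. Put $N=\lfloor n/b\rfloor$ and pad as before. Let
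$k=1+\lceil Z\rceil$, so that $G(N,k)$ is 1-harmonic. By Lemma~\ref{lem:paths},
there is a realization in which every set of at least $\xi N/4$ vertices has depth
at least $c_\xi N$, where $c_\xi>0$ depends only on $\xi$.

Add edges to each vertex from its $r$ predecessors. This can only increase depths,
and $(k+r+1)b=O(\log n)$ heads suffice. If $R\le n/C$ and $C$ is large, then
$R+1<c_\xi N$, so $\del_G(R+1)\ge(1-\xi/4)N$. By Theorem~\ref{thm:lower}, the
average length is at least
\[
(1-\xi/4)\,b\,(\log|V|-4)\bigl((1-\xi/4)N-r\bigr)-5.
\]
For large $n$ this exceeds $(1-\xi)n\log|V|$.
\end{proof}

\section{Practical Implementation}
\label{sec:practical}

\textbf{Encoding.} The encoder knows the text, so it needs no token-by-token model
evaluation. One ordinary pass gives the attention weights and
the certificates~\eqref{eq:cert} at all scales. One masked pass per scale then
gives the candidate code lengths, for a total of at most $1+\log n$ passes.

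\textbf{Decoding.} The decoder advances $s$ streams that share the cache of all
earlier groups. Including the final exact prefill, it evaluates each position
twice. Masking affects the code length but never the restored cache. As in any
model-driven arithmetic coder, both sides must compute identical coding
probabilities; see~\cite{yan} for kernels designed for this purpose.

\textbf{Choosing the scale.} No single chunk length suits all models. A head that
looks back exactly one chunk length is hidden at about a fraction $1-1/s$ of the
positions. Choosing after seeing the text avoids this. For $n=2^{20}$ and $s=4$,
for example, \eqref{eq:mass} guarantees a scale that hides at most one tenth of
the total attention mass.

\section{Related Work}

\textbf{Sequential and model-driven compression.}
The entropy floor for KV caches is from~\cite{magarshak}. Del\'etang et
al.~\cite{deletang} study language models as arithmetic coders. The closest work
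to ours is by Yan, Liu, Boffa and Zhang~\cite{yan}, who identify sequential model
calls as the decoding bottleneck and measure ways of trading them for bits. Their
lower bound concerns separate per-offset predictions. They note that it excludes
verification and joint prediction, both of which Theorem~\ref{thm:lower} covers.
Fixed parallel schedules are common in practice, including independent
streams~\cite{yan} and the even--odd order of DCKV~\cite{dckv}.
Theorem~\ref{thm:upper} provides a schedule with a guarantee relative to the
entropy of the original model.

\textbf{Parallel generation.}
Speculative decoding~\cite{leviathan} reduces the number of passes needed to
sample. Pankratov and Alistarh~\cite{pankratov} bound the speed-up of deterministic
drafting when next-token laws are independent across prefixes. Anari, Gao and
Rubinstein~\cite{anari} sample in $\tilde O(n^{2/3})$ rounds using arbitrary
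conditional marginals, which a causal transformer does not supply. In our problem
the text is prescribed, and an encoder may spend bits to help the decoder.

\textbf{Depth reduction and depth-robust graphs.}
The digit argument behind~\eqref{eq:mass} is due to Erd\H{o}s, Graham and
Szemer\'edi~\cite{egs} and Valiant~\cite{valiant}. Lemma~\ref{lem:mask} carries it
through layers of soft, content-dependent attention, using a recursion that
resembles attention rollout~\cite{abnar}. Depth-robust graphs for various depths
appear in~\cite{egs,schnitger,abp,abh}, and Blocki and Cinkoske~\cite{blocki}
discuss the problem of matching Valiant's bound at intermediate depths.
Section~\ref{sec:graphs} serves as a self-contained tool for the coding theorem,
and we make no priority claim for its graph estimates.

\textbf{Oracle lower bounds.}
Lemma~\ref{lem:guess} adapts the principle that using a label before querying it
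amounts to guessing it, as used in proofs of sequential work~\cite{mmv} and of
space~\cite{pietrzak}. Here each block has many valid labels, and the bound must be
measured above the entropy they contribute. Removing advice by running several
instances at once is also a known technique; see~\cite{cglq}.

\section{Discussion}
\label{sec:discussion}

\subsection{Limitations and Open Problems}

The results are asymptotic, and we report no experiments. For a deployed model the
worst-case constant $K$ is far too large to predict performance, although the
encoder can measure the actual cost on each text. Discontinuous expert routing
falls outside the definition of regularity.

The converse counts queries to a constructed readout. It makes no claim about a
particular trained model, or about a decoder that analyzes all the weights. A bound
for such decoders would presumably need a complexity assumption.

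Theorem~\ref{thm:tight} assumes a vocabulary polynomial in $n$. For a fixed
vocabulary, Theorem~\ref{thm:lower} needs blocks of length $\Theta(\log n)$, and so
a logarithmic factor more heads. The sharp law in that regime remains open, as does
the best base for the exponential dependence on $L$.

\subsection{Conclusion}

The sequential entropy floor describes storage when read-back time is unrestricted.
Reading $s$ times faster costs one of the $\log n/\log s$ scales at which a
transformer can attend. An encoder can always give up the cheapest scale, and for
models that use all scales equally, no black-box decoder does better by more than a
constant factor in the regime of Theorem~\ref{thm:tight}.

\end{document}
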